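\documentclass[amssymb,notitlepage,amsmath,pra,10pt,aps]{revtex4-1}
\usepackage{amsmath,amssymb,amsfonts,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{proof}{\par\noindent\textit{Proof.} }{\hfill$\square$\par\medskip}
\allowdisplaybreaks[1]
\def\eps{\varepsilon}
\def\cL{{\cal L}}
\def\cB{{\cal B}}
\def\cO{{\cal O}}
\def\cA{{\cal A}}
\def\bu{\bm{u}}
\def\bU{\bm{U}}
\def\br{\bm{r}}
\def\hk{\hat{k}}
\newcommand{\nm}[1]{\Vert #1\Vert}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Statistically Stationary Homogeneous Shear Flows of Arbitrarily Large Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This work asks whether the Navier--Stokes equations and realizability can bound the energy of statistically stationary homogeneous shear flow. For any fixed viscosity and shear rate, smooth three-dimensional solutions are constructed, without forcing or walls, whose fluctuation about the uniform shear has arbitrarily large mean energy and an arbitrarily small gradient. The fluctuations are periodic in time and shear-periodic in space, with periods that depend on the prescribed bounds. A random translation makes them statistically stationary and homogeneous in all three directions. Consequently, maximizing the energy under constraints valid for all such statistics is an unbounded problem, even if correlations of every order are included. The correlations of these solutions do not decay, so models that impose decay or a fixed outer length are not covered.
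\begin{description}
\item[Mathematics Subject Classification] 35Q30, 76D06, 76E30, 76F05, 76F10, 90C05
\end{description}
\end{abstract}

\maketitle

\section{Introduction}

Our problem comes from Tao's optimization approach to turbulence modeling \cite{Tao2014,Tao2024}. Its unknowns are the multi-point correlations of homogeneous shear turbulence. The Navier--Stokes equations, the Cauchy--Schwarz inequality, and the non-negativity of variances supply the constraints, and the objective proposed in \cite{Tao2024} is to maximize the turbulent energy. The resulting programs are so large that \cite{Tao2024} is devoted to an algorithm for solving their linear approximations. Two questions precede any such computation. Does the complete set of constraints, of all orders, admit a steady state other than the laminar one? Do the constraints bound the energy once enough of them are imposed? When no decay of correlations and no outer length is prescribed, we prove that the answers are yes and no, respectively.

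Both questions concern stationary homogeneous statistics of exact solutions. Ideal homogeneous shear turbulence is believed to grow indefinitely, although simulations in shear-periodic boxes settle into stationary states \cite{Pumir,SDJ}. The laminar flow is linearly stable \cite{Orr} and withstands small Sobolev perturbations \cite{BGM}, so it offers no ordinary bifurcation. For plane Couette flow, nontrivial equilibria were computed in \cite{Nagata}, explained by a self-sustaining process in \cite{Waleffe}, and recently constructed in \cite{Threshold}; these are not homogeneous across the shear. In unbounded shear, stacked arrays of coherent states have been found by formal asymptotics \cite{Hall,Montemuro}. To our knowledge, no nonzero stationary homogeneous solution had been proved to exist.

The construction combines known mechanisms in a regime where their cycle can be solved explicitly.
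(i) A very long shear-periodic box supports short two-dimensional Orr bursts, as observed in \cite{SDJ}.
(ii) A train of bursts sustains streamwise streaks, by an instability of the type studied by Craik \cite{Craik}. In a wide box this feedback has rank one to leading order for each spanwise harmonic.
(iii) The streaks create a small defect in the mean vorticity, which sustains the bursts; waves supported by small defects are familiar from \cite{BDY,LinZeng}. An exact identity expresses the relevant defect through the dissipation of the streaks and shows that it has the required sign.
(iv) Losses of derivatives are absorbed by time-dependent analytic weights, an idea taken from \cite{Chemin,BM}.
(v) The full equations are solved by a fixed-point argument in which the two amplitudes are among the unknowns.

Section~\ref{sec:form} formulates the problem, and Sec.~\ref{sec:est} collects the basic estimates. The two halves of the cycle are analyzed in Sec.~\ref{sec:cycle}. Section~\ref{sec:exist} closes the argument and states the results, Theorems~\ref{T1} and \ref{T2}. Their scope is discussed in Sec.~\ref{sec:summary}.

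\section{Formulation of the Problem}
\label{sec:form}

Choose units in which the shear rate and the viscosity equal one. The fluctuation about the flow $x_2'e_1$ obeys
\begin{align}
\partial_{t'}\bu'+x_2'\partial_1'\bu'+u_2'e_1+\bu'\cdot\nabla'\bu'+\nabla'p'=\Delta'\bu',
\qquad \nabla'\cdot\bu'=0
\quad\text{on }\mathbb{R}\times\mathbb{R}^3.
\label{NS}
\end{align}
These equations are invariant under the group of substitutions
\begin{align}
(t',x_1',x_2',x_3')\mapsto(t'+h_0,\ x_1'+h_1+h_2t',\ x_2'+h_2,\ x_3'+h_3).
\label{group}
\end{align}

\begin{definition}
A stationary homogeneous solution is a random smooth solution of \eqref{NS} with mean zero, whose law is invariant under \eqref{group} and whose values and derivatives have finite moments of all orders. Its energy is $\frac12\mathbb{E}|\bu'|^2$.
\end{definition}

We use three small parameters $\beta,\delta,\eps$, chosen in this order, and put $\nu=\delta^3$ and $L=\delta^{-1/8}$. Constants in $\lesssim$ and $O(\cdot)$ are absolute. Those in $\lesssim_\beta$ may depend on $\beta$, and those in $\lesssim_\delta$ on $\beta$ and $\delta$. A quantity is $o(1)$ if it vanishes when $\eps\to0$ and then $\delta\to0$, at fixed $\beta$.

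Set $l=(\nu\eps)^{-1/2}$, $t'=t/\eps$, $\bm{x}'=l(x/\eps,y,z)$, $\bu'=l(U_1,\eps U_2,\eps U_3)$, and $p'=l^2\eps^2p$. Then \eqref{NS} becomes
\begin{align}
\cL_0\bU+U_2e_1+\bU\cdot\nabla\bU+\nabla_\eps p=0,\qquad\nabla\cdot\bU=0,
\label{scaled}
\end{align}
where $\cL_0=\partial_t+y\partial_x-\nu\Delta$, $\Delta=\eps^2\partial_x^2+\partial_y^2+\partial_z^2$, and $\nabla_\eps=(\eps^2\partial_x,\partial_y,\partial_z)$. All fields are series
\begin{align*}
f=\sum_\kappa f_\kappa(t)e^{i(nx+\eta y+\mu z)},\qquad
\kappa=(n,j,m)\in\mathbb{Z}^3,\quad j\equiv m\ (\mathrm{mod}\ 2),\quad \eta=j-nt,\quad\mu=m\beta,
\end{align*}
with $f_{n,j+2n,m}(t+2)=f_{n,j,m}(t)$. They have periods $2$, $2\pi$, $2\pi/\beta$ in $t,x,z$, and are shear-periodic: $f(t,x+2\pi t,y+2\pi,z)=f(t,x,y,z)$. On coefficients, $\cL_0=d/dt+\nu|k|^2$ with $|k|^2=\eps^2n^2+\eta^2+\mu^2$. A function of $\kappa$ and $t$ placed before a field acts as a Fourier multiplier.

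Modes with $n=0$ are called \emph{streak modes} and the others \emph{waves}; we write $f=f^\circ+f^{\neq}$ accordingly, and $\sigma=\operatorname{sgn}n$. Waves with the same $n$, $m$, and $j$ mod $2n$ form a \emph{line}. Their coefficients are translates of one function on $\mathbb{R}$, along which $\sigma\eta$ decreases at speed $|n|$.

We impose invariance under the reflection $z\mapsto-z$ and the screw motion $(x,y,z)\mapsto(-x,-y,z+\pi/\beta)$. All operations below respect these symmetries. The third velocity component then has zero $z$-average, and the first two satisfy
\begin{align}
f_{n,j,-m}=f_{n,j,m},\qquad f_{-n,-j,m}=(-1)^{m+1}f_{n,j,m}.
\label{sym}
\end{align}
In particular, the first two components have no modes with $n=j=0$.

Let $\av{\cdot}$ be the $z$-average and $\chi$ the indicator of $|k|\le\eps^{1/4}$. We seek
\begin{align*}
\bU=\eps(\partial_y,-\partial_x,0)\Delta^{-1}Z+(\eps c)^{1/2}\bu,\qquad Z=\av{Z},\quad\bu=(u,v,w),\quad\av{\bu}=0,
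\end{align*}
with an unknown number $c$. The multipliers $\chi$ and $1-\chi$ split the first term into $(Y,V,0)+\bU_r$, where
\begin{align}
V=\cB Z:=\chi\, in\eps|k|^{-2}Z,\qquad Y=-(\eta/n)V,\qquad \bU_r=(1-\chi)\eps(\partial_y,-\partial_x,0)\Delta^{-1}Z.
\label{BS}
\end{align}
With $\cL_V=\cL_0+V\partial_y$ and $\bm{f}=-\av{\bu\cdot\nabla\bu}$, the $z$-average of \eqref{scaled} is equivalent to
\begin{align}
\cL_VZ=c\,\partial_yf_1+r_Z,\qquad r_Z=-c\eps^2\partial_xf_2-YZ_x-\bU_r\cdot\nabla Z.
\label{eqZ}
\end{align}
The mode $\kappa=0$ cancels in \eqref{eqZ} and is discarded from each of its terms. The rest of \eqref{scaled} reads $\cL_V\bu+ve_1+V_xue_2+\nabla_\eps p=\br$, with a rescaled pressure and
\begin{align*}
-\br=Y\bu_x+(uY_x+vY_y)e_1+vV_ye_2+\bU_r\cdot\nabla\bu+\bu\cdot\nabla\bU_r+(\eps c)^{1/2}(\bu\cdot\nabla\bu+\bm{f}).
\end{align*}
We eliminate the pressure by setting
\begin{align*}
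Q=2\Delta^{-1}\big(v_x+(V_xu)_y\big),\qquad
\tilde{\br}=\br-\nabla_\eps\Delta^{-1}(\nabla\cdot\br+V_{xy}u-V_yv_y).
\end{align*}
The system becomes $\cL_V\bu=-ve_1-V_xue_2+\nabla_\eps Q+\tilde{\br}$, and its divergence is $\cL_V(\nabla\cdot\bu)=0$. Applying $\Delta$ to the second component gives the equivalent form
\begin{align}
\cL_Vu=-v+r_u,\qquad \cL_V\Delta v=B(V_xu)+\Delta r_v,\qquad \cL_Vw=r_w,
\label{equvw}
\end{align}
where $B=2\partial_y^2-\Delta$, $r_u=\eps^2Q_x+\tilde r_1$, $r_v=\tilde r_2-\Delta^{-1}[\Delta,V]v_y$, and $r_w=Q_z+\tilde r_3$.

\section{Estimates for Sheared Modes}
\label{sec:est}

Define
\begin{align*}
P(\tau)=\frac{\eps}{\pi(\tau^2+\eps^2)},\qquad
\varphi(t)=1+\sum_{n\ge1}\ \sum_{j\in2\mathbb{Z}}n^{-5}P(t-j/n).
\end{align*}
The function $\varphi$ has period $2$, and its mean $\bar\varphi$ is an absolute constant. Let $\gamma(t)\in[0,1]$ be periodic with $\gamma'=(\delta/20)(1-\varphi/\bar\varphi)$, and put
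\begin{align*}
N=|\delta\eta+4n|+|n|,\qquad [\kappa]=1+N+|m|,\qquad
\omega=L^{|n|}[\kappa]^5\exp\big(N+\gamma(t)(N-1)_+\big).
\end{align*}
Here $N$ is subadditive and comparable to $\delta|\eta|+|n|$. Forces and solutions are measured, respectively, by
\begin{align*}
\nm{f}=\sum_\kappa\int_0^2\omega|f_\kappa|\,dt,\qquad
\nm{f}_X=\sum_\kappa\Big(\sup_{[0,2]}\omega|f_\kappa|+\int_0^2\big((1+N)\varphi+\delta|\mu|\big)\omega|f_\kappa|\,dt\Big).
\end{align*}
We also need the multipliers
\begin{align*}
\Lambda=\min(1+|n|,\eps^{-1}),\quad J=(1+\delta|k|/8)^{-1},\quad \hk=\min(1+|k|,\delta^{-1}),\quad
\ell=\begin{cases}1+\min((\sigma\eta)_+,\delta^{-1}),&n\ne0,\\ \min(|\eta|,\delta^{-1}),&n=0.\end{cases}
\end{align*}
The weights $\omega$, $\Lambda\omega$, $\Lambda J\omega$, and $J^2\omega$ are called \emph{admissible}. A subscript $-$ on a norm indicates the weight $J^2\omega$. The norm of a boldface vector is the sum over its components, with the weight $\Lambda\omega$ on the first one.

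\begin{lemma}\label{Llin}
For each admissible weight and $\nm{h}<\infty$, the equation $\cL_0f=h$ has a unique solution $f=Rh$ of finite $X$-norm, and
\begin{align}
\sum_{\rm lines}\sup_{\mathbb{R}}\omega|Rh|\le\nm{h^{\neq}},\qquad
\nm{Rh^{\neq}}_X\lesssim\delta^{-1}\nm{h^{\neq}},\qquad
\nm{\hk^2Rh}_X\lesssim\nu^{-1}\nm{h}.
\label{lin}
\end{align}
A factor $\ell^p$, $p\ge0$, may be inserted on both sides. If modes with $n=j=0$ are present, the last constant depends on $\beta$.
\end{lemma}

\begin{proof}
Integrate from $t=-\infty$. Nonzero homogeneous solutions grow at least exponentially backward in time, which gives uniqueness.

We have $1\le\partial_N\log\omega\le7$. Where $n(\delta\eta+4n)>0$, $N'=-\delta|n|$. Elsewhere $N'=\delta|n|$ and $\nu\eta^2/2\ge8\delta|n|$. Also $|(\log J^2)'|\le\delta|n|/4$ and $(N-1)_+\le5|n|+\delta^2\eta^2/4$. For each admissible weight it follows that
\begin{align*}
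(\omega|f_\kappa|)'+d\,\omega|f_\kappa|\le\omega|h_\kappa|,\qquad
d=\frac{\delta|n|}2+\frac{\nu|k|^2}4+\frac{\delta(N-1)_+\varphi}{20\bar\varphi}.
\end{align*}
Integration over a line, or over a period for a streak mode, gives the first bound and $\nm{d\,f}\le\nm{h}$. Averaging over a starting time in $[-2,0]$ gives
\[
\sup_{[0,2]}\omega|f_\kappa|\le\tfrac12\int_{-2}^0\omega|f_\kappa|+\int_{-2}^2\omega|h_\kappa|.
\]
This bounds the suprema in \eqref{lin}, and hence the terms containing $\varphi$ where $N\le2$. Where $N\ge2$, use $(1+N)\varphi\lesssim d/\delta$. Finally, $\delta|\mu|\lesssim d/\delta$ for waves and $\hk^2\delta|\mu|\lesssim d/\nu$ for streak modes with $j\neq0$. The factor $\ell^p$ is allowed because $\ell$ does not increase with time.
\end{proof}

A \emph{burst} is a field $V$ supported on $m=0$, $n\ne0$, $|k|\le\eps^{1/4}$. Its norm is
\begin{align*}
\nm{V}_b=\max\Big(\nm{V_x},\ \sup_t\varphi(t)^{-1}\sum_\kappa|n|[\kappa]^{-5}\omega|V_\kappa(t)|\Big).
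\end{align*}

\begin{lemma}\label{Lprod}
For any fields $f,g$ and any burst $V$,
\begin{align*}
\nm{((1+N)f)((1+N)g)}+\nm{fg}_X\lesssim\nm{f}_X\nm{g}_X,\qquad
\nm{(|n|V)((1+N)f)}\lesssim\nm{V}_b\nm{f}_X.
\end{align*}
The second bound holds for all admissible weights, provided that $|n|$ is dropped when the weight contains $\Lambda$. Both bounds hold for the absolute values of the coefficients. The contribution of pairs of modes with $nn'<0$ carries an extra factor $L^{-2\min(|n|,|n'|)}$.
\end{lemma}

\begin{proof}
Subadditivity of $N$ and $0\le\gamma\le1$ give
\begin{align}
\omega(\kappa+\kappa')\lesssim L^{|n+n'|-|n|-|n'|}\,\omega(\kappa)\,\omega(\kappa')\min([\kappa],[\kappa'])^{-5}.
\label{tame}
\end{align}
Integrate the factor with the larger $[\kappa]$ in time and bound the other by its supremum, or by $\varphi(t)\nm{V}_b$ if it is the burst. Multiplication by a burst changes $\eta$ and $|k|$ by at most $\eps^{1/4}$, so it preserves $J$ up to a constant. For $\Lambda$, use $\Lambda(n+n')\le2|n|\Lambda(n')$ when $n\neq0$.
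\end{proof}

Since $|\eta|\lesssim(1+N)\min(1+|\eta|,\delta^{-1})$, a derivative $\partial_y$ inside a product costs only the factor $\min(1+|\eta|,\delta^{-1})\le\hk$. When a burst multiplies a wave, we call the interaction \emph{direct} if the output is a wave with the same $\sigma$, and \emph{reversing} otherwise. Reversing interactions gain $L^{-2}$. Direct interactions, and those acting on a streak mode with $j\ne0$, increase $\ell$ by at most a constant factor.

\begin{lemma}\label{LK}
(i) Let $\nm{V}_b\lesssim L\nu\beta^{1/2}$ and $K=-V\partial_yR$. For each admissible weight,
\begin{align}
\nm{Kh^\circ}\lesssim L\beta^{1/2}\nm{h^\circ/\hk},\qquad
\nm{Kh^{\neq}}\lesssim L\delta\nm{h^{\neq}},\qquad
\nm{K^2h^{\neq}}\lesssim L^2\delta^2\nm{h^{\neq}}.
\label{Kb}
\end{align}
Moreover $\nm{(1-K)^{-1}}\lesssim L$, and $R_V=R(1-K)^{-1}$ gives the unique solution of $\cL_Vf=h$ of finite $X$-norm.

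(ii) We have $\nm{\cB Z}_b\le\pi\sum_{\rm lines}\sup\chi\omega|Z|$. Thus $\cO=\cB R$ satisfies $\nm{\cO h}_b\le(\pi+o(1))\nm{h}_-$, and $\cO h=0$ if $h^{\neq}$ is supported in $\sigma\eta<-1/2$.
\end{lemma}

\begin{proof}
(i) Lemmas~\ref{Llin} and \ref{Lprod} give the first two bounds and $\nm{(Kh^{\neq})^\circ/\hk}\lesssim L^{-1}\delta^2\nm{h^{\neq}}$, from which the third follows. As $Kh^\circ$ consists of waves, $\nm{K^2}\lesssim L^2\delta=\delta^{3/4}$, so $1-K$ is invertible. If $\cL_Vf=h$ and $\nm{f}_X<\infty$, then $\nm{\cL_0f}<\infty$ and $(1-K)\cL_0f=h$.

(ii) For $m=0$ we have $n^2\eps|k|^{-2}=\pi P(t-j/n)$. Use $\int P=1$, $[\kappa]\ge|n|$, and the fact that at any time at most one mode of each line has $\chi=1$. The last assertion holds because $R$ propagates only toward smaller $\sigma\eta$.
\end{proof}

\section{Regeneration of Streaks and Bursts}
\label{sec:cycle}

Let $V_*$ be the burst with coefficient $-i\sigma\chi P(\eta)$ on the two lines $n=\sigma=\pm1$. It is a train of pulses of shape $2\sin x$ at even times, and $\nm{V_*}_b\lesssim L$. Let $\cA(V)$ be the ratio of the integrals of $V$ and $V_*$ along the line $n=1$, so that $|\cA(V)|\lesssim\nm{V}_b/L$. Put
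\begin{align*}
a_0=4\pi^{-3/2}\nu\beta^{1/2},\qquad c_0=\frac{8}{3\pi^3\zeta(3)}>0.07.
\end{align*}
Fields and amplitudes may be complex. Throughout this section,
\begin{align}
V=aV_*+W,\qquad\cA(W)=0,\qquad|a/a_0-1|<\beta^{1/4},\qquad\nm{W}_b<\beta^{1/2}La_0.
\label{ball}
\end{align}

Without remainders, the first two equations of \eqref{equvw} say that $v=Tv$, where
\[
Tv=-\Delta^{-1}R_VB(V_xR_Vv).
\]
We study $T$ on fields with $m\ne0$ satisfying \eqref{sym}, in the norm
\[
\nm{v}_*=\nm{\ell^{1/4}v^\circ}+\beta^{1/2}L^{-1}\nm{\ell^{17/16}v^{\neq}}.
\]
With a bar denoting the time average, let $F_{\sigma m}(v)=\sum_{\sigma j>0}\bar v_{0,j,m}$ and $F=F_{+,1}$. Let $v_*$ have the constant coefficients $-\nu j^{-2}$ for $n=0$, $m=\pm1$, $j$ odd, $|j|\le1/\beta$, and no others.

\begin{lemma}\label{Lstreak}
For $\nm{\rho}_*\le\beta^{1/2}\nu$, the system
\begin{align}
v=Tv+\lambda v_*+\rho,\qquad F(v)=F(v_*)
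\label{border}
\end{align}
has a unique solution $(v,\lambda)$, holomorphic in $(a,W,\rho)$, and
\[
\lambda=1-a^2/a_0^2+O(\beta^{1/2}),\qquad\nm{v}_*\lesssim\nu,\qquad\nm{v^\circ-v_*}_*\lesssim\beta^{1/2}\nu.
\]
The part of $v$ with $|m|\ge2$ has $*$-norm $O(\nm{\rho}_*)$.
\end{lemma}

\begin{proof}
\emph{(a) Reduction.} In the $*$-norm, $K$ has norm $O(\beta)$ on streak modes by \eqref{Kb}. Its direct part has norm $O(L\delta)$. Its reversing part has norm $\lesssim L^{-1}\delta^{-1/16}=\delta^{1/16}$ into waves and $\lesssim_\beta\delta^{3/4}$ into streak modes. Hence
\begin{align}
\nm{K}_*\lesssim\beta.
\label{Kstar}
\end{align}
Write $T=T_1(1-K)^{-1}$, where
\[
T_1h=SG,\qquad S=|k|^{-2}R,\qquad G=(1-K)^{-1}g,\qquad g=B(V_xRh).
\]
Let $\nm{h}_*\le1$. Since $J^2|B|\lesssim\hk^2$, Lemmas~\ref{Llin}--\ref{LK} yield
\begin{align*}
\nm{g}_-\lesssim L\beta^{1/2}\nm{h}\lesssim L^2,\qquad\nm{g^\circ/\hk}_-\lesssim\delta,\qquad
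\nm{G-g}_-\lesssim L\nm{Kg}_-\lesssim L^4\delta=\delta^{1/2}.
\end{align*}

\emph{(b) The wave part of $T_1h$.} Use $J^{-2}|k|^{-2}\lesssim|k|^{-2}+\delta^2$, applying the first bound of \eqref{lin} to the first term and the second bound to the second. For any field $D$ of waves this gives
\begin{align}
\nm{\ell^{17/16}SD}&\lesssim_\beta\delta^{-1/16}\nm{D}_-,\label{S1}\\
\nm{\ell^{17/16}1_{|k|\ge\delta^{-1/2}}SD}&\lesssim\delta^{1/2}\nm{\ell^{17/16}D}_-,\label{S2}\\
\nm{\ell^{17/16}1_{|k|\ge1/2}SD}+\beta\nm{\ell^{17/16}SD}&\lesssim\nm{\ell^{1/4}D}_-.\label{S3}
\end{align}
The reversing part of $g$ has $\nm{\cdot}_-\lesssim1$. By \eqref{S1}, it and $G-g$ contribute $o(1)$ to the $*$-norm.

The direct part has $\nm{\ell^{17/16}\,\cdot\,}_-\lesssim L^2$, so by \eqref{S2} it contributes $o(1)$ where $|k|\ge\delta^{-1/2}$. The output where $|k|<\delta^{-1/2}$ depends only on earlier points of the same line, and at those points $\hk^2\lesssim\ell/\delta$. The direct part restricted to them has $\nm{\cdot}_-\lesssim L^2\delta$, and \eqref{S1} again gives $o(1)$.

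The part of $g$ coming from $h^\circ$ has $\nm{\ell^{1/4}\,\cdot\,}_-\lesssim L\beta^{1/2}$ and contributes $O(1)$ by \eqref{S3}. With an error $O(\beta^{1/2})$ we may replace $V$ by $aV_*$, restrict the output to $|k|<1/2$, and restrict the input to $|j|\le\delta^{-1/2}$. For the last restriction, note that the discarded input has $\nm{\cdot}\le\delta^{1/8}$. Now
\[
(Rh)_{0,j,m}=\frac{\bar h_{0,j,m}}{\nu(j^2+\mu^2)}+O\Big(\int_0^2|h_{0,j,m}|\,dt\Big),
\]
and $\partial_xV_*$ has coefficient $\chi P$ on both of its lines. Thus the line $n=\sigma$ receives near $\eta=j$ the impulse $a(\mu^2-j^2)(Rh)_{0,j,m}$, up to a relative error $o(1)$. This impulse reaches $|k|<1/2$ only if $\sigma j>0$, and its viscous factor on the way is $1+O(\nu|j|^3)=1+o(1)$. Since $(j^2-\mu^2)/(j^2+\mu^2)=1+O(\mu^2)$, we obtain
\begin{align}
(T_1h)^{\neq}=Ah^\circ+O(\beta^{1/2}),\qquad Ah^\circ=-\frac a\nu\sum_{\sigma,m}F_{\sigma m}(h)\Psi_{\sigma m},
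\label{Aop}
\end{align}
where $\Psi_{\sigma m}$ equals $|k|^{-2}1_{|k|<1/2}$ on the single line with $n=\sigma$ and the given $m$.

\emph{(c) The streak part of $T_1h$.} Modes with $|k|>1/\delta$ contribute $\lesssim\delta^{3/4}\nm{G}_-=o(1)$. On the others, $J$ is comparable to $1$ and $S$ costs $(\nu|k|^4)^{-1}$. We have $G^\circ=g^\circ+(KG)^\circ$. For each fixed $j$, summing over these modes, the first bound of \eqref{lin} and \eqref{tame} give
\begin{align*}
\sum_m|k|^{-2}\int_0^2\omega|g_{0,j,m}|\,dt&\lesssim L^{-2}\nm{V}_b\nm{h^{\neq}}\lesssim\nu,\\
\sum_m|k|^{-2}\int_0^2\omega|(KG)_{0,j,m}|\,dt&\lesssim\nm{V}_b\big(L^{-2}\nm{1_{|n|=1}G}_-+L^{-4}\nm{G}_-\big)\lesssim\beta\nu.
\end{align*}
Here $\nm{1_{|n|=1}G}_-\lesssim L\beta^{1/2}+1$, because a burst and a wave produce $|n|=1$ only if $nn'<0$. Multiply by $\nu^{-1}|j|^{-7/4}$ and sum over $j\ne0$. The result is
\[
(T_1h)^\circ=Mh^{\neq}+O(\beta^{1/2}),\qquad\nm{M}_*\lesssim1,
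\]
where $Mh^{\neq}$ is the part of $Sg^\circ$ with $|j|\le1/\beta$ and $|k|\le1/\delta$, computed with $aV_*$ in place of $V$.

Let $|\mu|<1/2$. Near $\eta=j$, with $-1/\beta\le\sigma j<0$, we have $R\Psi_{\sigma m}=\pi/|\mu|+O(1)$; for $\sigma j>0$ it vanishes. There is one pulse in each period of length $2$. Hence $M\Psi_{\sigma m}$ has coefficients $-a(2\nu j^2)^{-1}(\pi/|\mu|+O(1))$ for $\sigma j<0$. The outputs at $j=0$ cancel in the symmetric sum \eqref{Aop}. Therefore $MA=\Gamma+O(\beta)$, where
\[
(\Gamma v)_{0,j,m}=\frac{8\xi}{\pi^2|m|j^2}F_{-\operatorname{sgn}j,\,m}(v)\quad(0<|j|\le1/\beta),\qquad\xi=a^2/a_0^2.
\]
This also holds for $|\mu|\ge1/2$, where $A=0$ and $\Gamma=O(\beta)$.

\emph{(d) Solution.} For each $m$, $\Gamma$ has rank one and norm $O(1)$. Use \eqref{sym} and the sums $\pi^2/8$ and $\pi^2/24$ of $j^{-2}$ over positive odd and even $j$. The nonzero eigenvalue of $\Gamma$ is then $\xi/|m|+O(\beta)$ for odd $m$ and $-\xi/(3|m|)+O(\beta)$ for even $m$. So $1-\Gamma$ has an inverse of norm $O(1)$ on $|m|\ge2$.

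On $|m|=1$, $\Gamma v=(\xi+O(\beta))v_*F(v)/F(v_*)$. If $F(v)$ is prescribed, applying $F$ to $v=\Gamma v+\lambda v_*+\rho$ determines $\lambda$ and then $v$. It follows that the model system
\[
v^{\neq}=Av^\circ+\rho^{\neq},\qquad v^\circ=Mv^{\neq}+\lambda v_*+\rho^\circ
\]
determines $(v,\nu\lambda)$ from $(\rho,F(v))$ with norm $O(1)$. By (a)--(c), \eqref{border} is an $O(\beta^{1/2})$ perturbation of it which preserves $|m|$. A Neumann series proves all the assertions.
\end{proof}

Let $u_1$ be the part of $-R_Vv$ with $|m|=1$. Let $u_*=-Rv_*$, whose nonzero coefficients are $j^{-2}(j^2+\beta^2)^{-1}$. Lemmas~\ref{Llin} and \ref{Lstreak}, with \eqref{Kstar}, give
\begin{align}
\nm{\ell^{9/4}u_*}_X\lesssim1,\qquad
\nm{\ell^{9/4}(u_1^\circ-u_*)}_X\lesssim\beta^{1/2},\qquad
\nm{\ell^{17/16}u_1^{\neq}}_X\lesssim_\beta L\delta^2.
\label{u1}
\end{align}
The next lemma shows that the dissipation of $u_1$ reproduces the bursts.

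\begin{lemma}\label{Lburst}
Let $e=\av{(\partial_yu_1)^2+(\partial_zu_1)^2}$ and $H=\nu\partial_y^2e$. Then
\[
\cB R_VH=\frac{a}{c_0}\big(1+O(\beta^{1/2})\big)V_*+W^\sharp,\qquad
\cA(W^\sharp)=0,\qquad\nm{W^\sharp}_b\le\frac{2\beta^{1/2}La_0}{3c_0}.
\]
\end{lemma}

\begin{proof}
We have $\cB R_V=\cO(1-K)^{-1}$, and errors $o(L\nu)$ in the burst norm are harmless. Split $H=H^\circ+H^l+H^t$, where $H^l$ and $H^t$ are the waves with $\sigma\eta\ge-1$ and $\sigma\eta<-1$. In $\nm{\cdot}_-$ the derivative $\partial_y^2$ costs $\min(|\eta|,\delta^{-1})^2$. Products are estimated by Lemma~\ref{Lprod} and \eqref{u1}.

\emph{(a) The part $H^l$.} Consider a streak mode and a wave, with values $\ell_0$ and $\ell_1$ of $\ell$, whose product has $\sigma\eta\ge-1$. For both the wave and the product, $\min(1+|\eta|,\delta^{-1})\lesssim\ell_0+\ell_1$. The derivatives therefore cost at most
\[
(\ell_0+\ell_1)^3\ell_0\lesssim\delta^{-31/16}\ell_0^{9/4}\ell_1^{17/16},
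\]
and such pairs contribute $\lesssim_\beta L\nu\delta^{1/16}$. For two waves of the same sign the cost is $\lesssim\delta^{-2}(\ell_1+\ell_2)^2\lesssim\delta^{-3}\ell_1\ell_2$, which gives $\lesssim_\beta L^2\nu\delta$. For opposite signs the cost is $\delta^{-4}$ and the gain is $L^{-2}$, which gives $\lesssim_\beta\nu$. Thus $\nm{H^l}_-=o(L\nu)$. By \eqref{Kb}, the same holds for $(1-K)^{-1}H^l$.

\emph{(b) The part $H^t$.} Here we only have $\nm{H^t}_-\lesssim_\beta L\nu/\delta$. However, $\cO$ annihilates $H^t$ and the direct part of $KH^t$. The reversing part of $KH^t$ has norm $\lesssim_\beta\nu$, and $\nm{(1-K)^{-1}K^2H^t}_-\lesssim_\beta L^4\delta\nu$ by \eqref{Kb}. Both are $o(L\nu)$.

\emph{(c) The part $H^\circ$.} Products of two waves contribute $\lesssim_\beta\nu\delta$ to $\nm{H^\circ/\hk}_-$. The coefficients of $u_*$ approximate those of $2s(y)\cos\beta z$, where $s=\sum_{j\ {\rm odd}}j^{-4}e^{ijy}$; the error, summed with weight $j^2$, is $O(\beta)$. On $[0,\pi]$ we have $s'=-\frac\pi4y(\pi-y)$, and so
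\[
2s'^2=\frac{\pi^2}8y^2(\pi-y)^2={\rm const}-3\pi^2\sum_{0\ne j\ {\rm even}}j^{-4}e^{ijy}.
\]
Let $Z_*$ have coefficients $Z_{*j}=3\pi^2j^{-4}$ for even $j$ with $0<|j|\le1/\beta$. From \eqref{u1} and Lemma~\ref{Llin},
\begin{align}
RH^\circ=Z_*+Z_1,\qquad\nm{\hk Z_1}_{X,-}\lesssim\beta^{1/2},\qquad
\pi\sum_{j>0}jZ_{*j}=c_0^{-1}+O(\beta^2).
\label{Zstar}
\end{align}
Now $\cO H^\circ=0$ and $\nm{(1-K)^{-1}K^2H^\circ}_-\lesssim L^3\delta\nu=o(L\nu)$. What remains is
\[
\cO KH^\circ=-\cO(V\partial_yZ_*)-\cO(V\partial_yZ_1).
\]
Each term is a linear operator on $V$ that preserves $n$. In the burst norm, the first has norm $O(1)$ and the second $O(\beta^{1/2})$.

On $|n|=1$, the forcing is supported within $\eps^{1/4}$ of nonzero even values of $\eta$. Hence $RKH^\circ$ is constant on the support of $\chi$ up to a factor $1+o(1)$, and the output is a multiple of $V_*$ up to $o(L\nu)$. The term $-aV_*\partial_yZ_*$ gives the line $n=1$ the impulses $-ajZ_{*j}(1+o(1))$. By \eqref{Zstar}, the multiple is $a\,c_0^{-1}(1+O(\beta^{1/2}))$.

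On $|n|\ge2$ we have $V=W$, and only the terms of $Z_*$ with $\sigma j>0$ contribute. A shift of $\eta$ by $|j|\le1/\beta$ changes $\omega$ by a factor at most $e^{7\delta/\beta}$. Since $Z_{*j}>0$ and $\nm{1_{|n|\ge2}W}\le\nm{W}_b/2$, Lemma~\ref{LK}(ii) bounds this part of the output by $(\frac12+O(\beta^{1/2}))c_0^{-1}\nm{W}_b$.
\end{proof}

\section{Update Rules and Existence}
\label{sec:exist}

We now treat $V=aV_*+W$ as an unknown independent of $Z$, computing $Y$ from $V$ and $\bU_r$ from $Z$ by \eqref{BS}. Let ${\cal D}$ be the set of $(a,W,c,\bu,Z)$ that satisfy \eqref{ball} and
\[
|c/c_0-1|<\beta^{1/4},\qquad\nm{u}_X+\nm{v}_X<M_1,\qquad\nm{\bu}_X<M_2,\qquad\nm{\Lambda JZ}_X<M_3.
\]
It is a bounded convex open subset of a complex Banach space. The radii $M_i$ will depend only on $\beta$ and $\delta$. Constants in $O_M(\cdot)$ may depend on $\beta$, $\delta$, and the $M_i$.

\begin{lemma}\label{Lrem}
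On ${\cal D}$,
\begin{align*}
\nm{r_u}+\nm{r_v}+\nm{r_Z}_-&=O_M(\eps^{1/4}),\\
\nm{\Lambda r_u}+\nm{r_w}&\lesssim_\delta M_1+O_M(\eps^{1/4}),\\
\nm{\Lambda J(c\,\partial_yf_1+r_Z)}&\lesssim_\delta M_2^2+O_M(\eps^{1/4}).
\end{align*}
\end{lemma}

\begin{proof}
First, for any vector fields $\bm{g},\bm{h}$,
\begin{align}
\nm{\bm{g}\cdot\nabla\bm{h}}\lesssim_\delta\nm{\bm{g}}_X\nm{\bm{h}}_X,\qquad
\nm{\Lambda J(\bm{g}\cdot\nabla Z)}\lesssim_\delta\nm{\bm{g}}_X\nm{\Lambda JZ}_X.
\label{bil}
\end{align}
To see this, use \eqref{tame} and move $\Lambda$ to the factor with the larger $[\kappa]$, at the cost of one power of the smaller. Do the same with $J$ if that factor is $Z$; otherwise use $J\le1$. The time integral in the $X$-norm controls a derivative of the larger factor, or the factor $\Lambda\le1+N$ if the larger factor is $\bm g$. The remaining negative powers of $[\kappa]$ absorb a derivative and $J^{-1}$ on the smaller factor.

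Next, $|n|\le\Lambda(1+|k|)$, and $|k|\geq\eps^{1/4}$ on the support of $\bU_r$. Hence $\nm{\bU_r}_X\lesssim_\delta\eps^{1/2}M_3$. The bursts $Y$, $Y_x$, $Y_y$, $V_y$ have norm at most $\eps^{1/4}\nm{V}_b$. Lemma~\ref{Lprod} and \eqref{bil} now show that $\nm{\br}$, $\nm{V_{xy}u-V_yv_y}$, and $\nm{\Lambda J(YZ_x+\bU_r\cdot\nabla Z)}$ are $O_M(\eps^{1/4})$. For the term $vY_y$ we use $\Lambda(n+n')\le2|n|(1+|n'|)$, with $n$ the index of the burst.

For $m\ne0$ we have $|n|/|k|\le\Lambda/\beta$ and $\Lambda\eps^2|n|\le|k|$. So $\nabla_\eps\Delta^{-1}\nabla\cdot$ and $\nabla_\eps\Delta^{-1}$ are bounded in the force norms uniformly in $\eps$, and $\nm{\tilde{\br}}=O_M(\eps^{1/4})$. Likewise, $\nm{\eps^2Q_x}\lesssim_\beta\eps M_1$ and $\nm{Q_z}\lesssim_\beta M_1$. The operator $\Delta^{-1}[\Delta,V]$ is multiplication by $V$ with an extra factor $\lesssim_\beta\eps^{1/4}$ on each pair of modes. Finally, $J|\eta|\lesssim_\delta1$, $J\eps^2|n|\lesssim_\delta\eps$, and $\eps\Lambda\le1$. These bounds give the three estimates.
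\end{proof}

Given a point of ${\cal D}$, compute $\bm{f},r_u,r_v,r_w,r_Z$ there. Determine $(u^+,v^+,\lambda)$ from
\begin{align}
u^+=R_V(r_u-v^+),\qquad v^+=\Delta^{-1}R_V\big(B(V_xu^+)+\Delta r_v\big)+\lambda v_*,\qquad F(v^+)=F(v_*),
\label{up1}
\end{align}
and then put
\begin{align}
&w^+=R_Vr_w,\qquad Z^+=R_V(c\,\partial_yf_1+r_Z),\qquad
V^+=\cB R_V\big(r_Z-c\av{(u^+)^2}_{xy}-c\av{u^+v^+}_{yy}\big),\notag\\
&a^+=a+\tfrac12a_0\lambda,\qquad W^+=V^+-\cA(V^+)V_*,\qquad c^+=c+c_0\big(1-\cA(V^+)/a\big).
\label{up2}
\end{align}

\begin{lemma}\label{Lfix}
For suitable $M_1,M_2,M_3$, the update \eqref{up1}--\eqref{up2} has a unique fixed point in ${\cal D}$. It is real and yields a solution of \eqref{scaled}.
\end{lemma}

\begin{proof}
System \eqref{up1} is \eqref{border} with $\rho=\Delta^{-1}R_V(B(V_xR_Vr_u)+\Delta r_v)$, and $\nm{\rho}_*=O_M(\eps^{1/4})$. By Lemma~\ref{Lstreak} the update is well defined and holomorphic. Lemmas~\ref{Llin}--\ref{Lstreak} and \ref{Lrem} give, up to terms $O_M(\eps^{1/4})$,
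\[
\nm{u^+}_X+\nm{v^+}_X\lesssim_\delta1,\qquad\nm{\bu^+}_X\lesssim_\delta1+M_1,\qquad\nm{\Lambda JZ^+}_X\lesssim_\delta M_2^2.
\]
Choose $M_1,M_2,M_3$ successively, and then $\eps$, so that each norm is at most half of its radius. We also have $\nm{u^+-u_1}_X=O_M(\eps^{1/4})$, with $u_1$ as in \eqref{u1}.

To estimate $V^+$, let $E=\av{(u^+)^2}/2$ and $e^+=\av{\eps^2(u_x^+)^2+(u_y^+)^2+(u_z^+)^2}$. The first equation of \eqref{up1} gives $\cL_VE=-\av{u^+v^+}+\av{u^+r_u}-\nu e^+$. Differentiating twice in $y$ yields the identity
\begin{align}
-\av{(u^+)^2}_{xy}-\av{u^+v^+}_{yy}=\cL_VE_{yy}+\nu e^+_{yy}-\av{u^+r_u}_{yy}+2V_yE_{yy}+V_{yy}E_y.
\label{identity}
\end{align}
The last three terms, and $\nu e_{yy}^+-H$, are $O_M(\eps^{1/4})$ in $\nm{\cdot}_-$. The first term contributes $\cB E_{yy}$, which is $O_M(\eps^{1/2})$ in the burst norm because $\chi\eta^2\le\eps^{1/2}$. Hence $V^+=c\,\cB R_VH+O_M(\eps^{1/4})$. Lemmas~\ref{Lstreak} and \ref{Lburst} now give
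\[
\frac{a^+}{a_0}-1=-\frac12\Big(\frac a{a_0}-1\Big)^2+O(\beta^{1/2})=O(\beta^{1/2}),\qquad
\frac{c^+}{c_0}-1=O(\beta^{1/2}),\qquad\nm{W^+}_b\le\tfrac34\beta^{1/2}La_0.
\]

The Earle--Hamilton theorem \cite{EH} states that a holomorphic self-map of a bounded domain in a complex Banach space has a unique fixed point if its image lies at a positive distance from the complement. We have verified this condition. The update commutes with complex conjugation, so the fixed point is real.

At the fixed point $\lambda=0$, so \eqref{eqZ} and \eqref{equvw} hold. Then $\cL_V(\nabla\cdot\bu)=0$. As $\nm{\nabla\cdot\bu}_{X,-}<\infty$, Lemma~\ref{LK} gives $\nabla\cdot\bu=0$. It follows that $f_1=-\av{u^2}_x-\av{uv}_y$, and hence $V^+=\cB Z$. Finally, $c^+=c$ and $W^+=W$ give $V^+=V$. Thus \eqref{BS} holds as well, and \eqref{scaled} follows.
\end{proof}

In the original variables, the preceding lemmas give the following result.

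\begin{theorem}\label{T1}
There are $\beta,\delta_0>0$ with the following property. For $0<\delta<\delta_0$ and $0<\eps<\eps_0(\delta)$, Eq.~\eqref{NS} has a smooth real solution of zero mean that has period $2/\eps$ in time and is shear-periodic in the box with sides $2\pi(\delta^3\eps)^{-1/2}(\eps^{-1},1,\beta^{-1})$. The space-time average of $\frac12|\bu'|^2$ is at least $\delta^{-3}/20$, and
\[
\sup|\nabla'\bu'|\le C(\delta)\,\eps^{1/2}.
\]
\end{theorem}

\begin{proof}
Take the solution of Lemma~\ref{Lfix}. For fixed $\eps$, the weights show that its velocity has bounded spatial derivatives up to order four. In the coordinates $(x-ty,y,z)$ it solves a Navier--Stokes system on a fixed torus, uniformly parabolic on bounded time intervals. Standard parabolic regularity makes it smooth.

By \eqref{u1}, the four coefficients $u_{0,\pm1,\pm1}$ equal $1+O(\beta^{1/2})$, so the average of $u^2$ is at least $3$. Also $c\ge1/20$. The two parts of $\bU$ are orthogonal, so the mean energy is at least $\frac32l^2\eps c\ge\delta^{-3}/20$.

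The part $(\eps c)^{1/2}\bu$ contributes $\lesssim_\delta\eps^{1/2}M_2$ to $\nabla'\bu'$. The Fourier coefficients of the physical gradient of the $z$-independent part are $O(\eps|Z_\kappa|)$, so that part contributes $\lesssim_\delta\eps M_3$.
\end{proof}

Call a stationary homogeneous solution \emph{symmetric} if its law is invariant under inversion and spanwise reflection, as is assumed in \cite{Tao2014}. Call a constraint on the multi-point correlations of velocity, pressure, and their derivatives \emph{valid} if it holds for every symmetric stationary homogeneous solution. The steady correlation equations of all orders are valid. So are the Cauchy--Schwarz inequalities and the non-negativity of variances and mean squares.

\begin{theorem}\label{T2}
Fix the viscosity and the shear rate.
\begin{enumerate}
\item[(i)] For all $E_0,\theta>0$ there is a symmetric stationary homogeneous solution, ergodic under \eqref{group}, with energy greater than $E_0$ and with $|\nabla'\bu'|\le\theta$ everywhere.
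\item[(ii)] Every $E_0\ge0$ is the energy of a symmetric stationary homogeneous solution, not necessarily ergodic. Hence the supremum of the energy under any family of valid constraints is $+\infty$.
\item[(iii)] In particular, a finite linear program that maximizes the energy under valid constraints has an infeasible dual. If its variables are confined to $[-M,M]$, its optimal value tends to $+\infty$ as $M\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) In Theorem~\ref{T1}, choose $\delta$ and then $\eps$ small. The periods of the solution generate a cocompact lattice in the nilpotent group \eqref{group}. Its orbit therefore carries a unique invariant probability measure, which is ergodic. Expectations under this measure are space-time averages, and all moments are finite by smoothness and periodicity. The symmetries imposed in Sec.~\ref{sec:form} show that inversion and reflection preserve the orbit, and hence the measure.

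(ii) Mix this measure with the zero solution.

(iii) The first assertion follows from (ii) and weak duality. For the second, each solution in (i) gives a feasible point, which lies in the box once $M$ is large.
\end{proof}

\section{Discussion and Summary}
\label{sec:summary}

A uniform shear has been shown to sustain smooth, statistically stationary and homogeneous fluctuations of arbitrarily large energy. They consist of streaks and Orr bursts that regenerate each other. Their correlations satisfy all valid constraints simultaneously, so raising the order of the correlations cannot make the maximization of energy bounded. Four remarks delimit this result.

First, the box grows with the energy. We do not claim that the energy is unbounded in one fixed box. A discretization on a bounded range of separations or wavenumbers introduces a length, and it need not be a valid relaxation in the sense used above.

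Second, the solutions are periodic rather than chaotic, and their correlations do not decay. The spectral formulation in \cite{Tao2014} works with Fourier densities, which is a restriction beyond the Navier--Stokes equations and realizability. Whether nonzero stationary homogeneous solutions with decaying correlations exist remains open.

Third, the bursts depend on the shear-periodicity, and \cite{SDJ} regards such bursts as artifacts when the aim is to simulate turbulence. Our solutions are nevertheless exact on all of $\mathbb{R}^3$. A model can exclude them only by an assumption that is not valid for all stationary homogeneous solutions.

Finally, the mean dissipation of these fluctuations is small, being $\lesssim_\delta\eps$. Theorem~\ref{T2} therefore leaves open whether the dissipation, taken as the objective instead of the energy, has a finite supremum.

\end{document}
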